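# Proximal Gradient Algorithm with a Backprojector That Ignores Attenuation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In emission tomography, the adjoint of the attenuated projector is sometimes replaced by the ordinary backprojector. The known convergence guarantee for the proximal gradient algorithm then requires the product of the two operators to be cocoercive, or adds a quadratic penalty to make it so. We ask for which bodies this penalty is needed. For the two-dimensional parallel-beam model, we answer in terms of the optical depth, the largest line integral of the attenuation. With a continuum of views over 360° and an optical depth of at most 4.52, about 30 cm of water, the product is cocoercive for every attenuation map, however irregular. With an explicit step size and no quadratic term, the algorithm then converges weakly for every convex penalty admitting a fixed point. Over 180°, the same holds up to depth 2.39. At every depth from 6.6 on, an explicit attenuation map destroys monotonicity, and some convex penalty makes the algorithm diverge. With $P$ equally spaced views and unlimited image and detector resolution, the quadratic weight needed for a nonzero bounded map below the first two thresholds is of exact order $1/P$.**

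***Index Terms*—Proximal gradient algorithm, adjoint mismatch, cocoercivity, attenuated Radon transform, SPECT.**

## I. Introduction

Single photon emission computed tomography (SPECT) leads to the observation model

$$y=H\overline f+b, \tag{1}$$

where $\overline f$ is the unknown activity, $H$ is the attenuated projector and $b$ is noise. A regularized estimate can be computed with the proximal gradient algorithm (PGA), which applies $H$ and $H^*$ at each iteration. Both operators involve exponential weights that depend on the pixel and on the view. A classical shortcut keeps these weights in the projector and simplifies the backprojector [3], [4]. In its simplest form, it replaces $H^*$ by $K=R^*$, where $R$ is the ordinary Radon transform. This is a large mismatch: across 30 cm of water, at 140 keV, the omitted weight falls to about 1%.

Savanier et al. [1] (see also [2]) showed that the mismatched PGA converges when $L=KH+\kappa\,\mathrm{Id}$ is cocoercive. They secure this property by computing the smallest eigenvalue of the symmetric part of $KH$ and choosing $\kappa$ to offset it, which biases the image. They close by naming SPECT as a setting in which instabilities remain to be mitigated. This raises a prior question: *for which bodies does ignoring attenuation cause any instability at all?* A perturbation bound in operator norm cannot settle it, because $R^*R$ is compact and leaves no margin.

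Spectral conditions for unmatched linear iterations were given in [3], [5], [6]. Other splitting schemes were studied in [7], [8]. In these works, the conditions are hypotheses on the operators and are not derived from the attenuation. On the tomographic side, Kunyansky [9] and Guillement and Novikov [10] invert weighted Radon transforms by successive approximations (see also [11]). Their schemes use $R^{-1}$, have no penalty, and require the even angular Fourier coefficients of the weight to be small relative to its mean. Finch [12] proved injectivity of the attenuated transform under an explicit bound on the maximal attenuation times the diameter, and Novikov [13] obtained an inversion formula without smallness. Injectivity, however, does not determine the sign of $\langle Hf,Rf\rangle$, on which PGA depends.

In this paper, we give what are, to our knowledge, the first explicit physical conditions that decide this sign. They involve only the optical depth, which a transmission scan measures. The sufficient condition rests on a conjugation property known from the inversion theory of the attenuated transform [13], [14], which we use as an energy estimate. The counterexample rests on exact eigenfunctions of $R^{-1}H$. Section II sets up the problem. Section III proves convergence at small and moderate depth, and instability at large depth. Section IV treats finitely many views, and Section V concludes.

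## II. Background

### A. Notation and definitions

Let $\Omega$ be the open unit disc. Functions on $\Omega$ are extended by zero. Set $e_\varphi=(\cos\varphi,\sin\varphi)$ and $e_\varphi^\perp=(-\sin\varphi,\cos\varphi)$. The line $(\varphi,s)$ is parametrized by $t\mapsto se_\varphi^\perp+te_\varphi$, and $Rf(\varphi,s)=\int f\,dt$ is the integral along it. The operator $R$ is bounded and injective from $\mathcal X=L^2(\Omega)$ to $\mathcal Y=L^2([0,\pi[\times]-1,1[)$. We denote by $\mathcal H$ the Hilbert transform in $s\in\mathbb R$, with kernel $1/(\pi s)$. It is an isometry of $L^2(\mathbb R)$.

An *attenuation map* is a Borel function $a\colon\Omega\to[0,+\infty[$ whose *optical depth*

$$\tau=\sup_{\varphi,s}Ra(\varphi,s)$$

is finite. This quantity is dimensionless, so fixing the radius of $\Omega$ is no restriction. On a given line, write $A=Ra(\varphi,s)$ and $\alpha(t)=\int_{-\infty}^t a$. The projector is

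$$Hf(\varphi,s)=\int w_A(\alpha(t))\,f\,dt,\qquad w_A(\alpha)=\begin{cases}e^{\alpha-A}&\text{(half scan)},\\ \tfrac12\big(e^{\alpha-A}+e^{-\alpha}\big)&\text{(full scan)}.\end{cases} \tag{2}$$

A half scan covers 180°. A full scan covers 360°, and we have averaged opposite views, since the ordinary backprojector sees only this average.

In both cases,

$$\omega(A):=\tfrac12\big(w_A(0)+w_A(A)\big)=\tfrac12(1+e^{-A}).$$

We also need

$$J(A):=\int_0^A w_A'(\alpha)^2\,d\alpha=\begin{cases}\tfrac12(1-e^{-2A})&\text{(half scan)},\\ \tfrac14(1-e^{-2A}-2Ae^{-A})&\text{(full scan)},\end{cases}$$

and $\varepsilon(A):=\tfrac12\sqrt{AJ(A)}$. The function $J$ is increasing and bounded by $1/2$, and $\omega$ is decreasing. Hence $\varepsilon=\omega$ at a unique point $\tau_\star$, given by

$$\begin{aligned}&\tau_\star\tanh(\tau_\star/2)=2,&&\tau_\star=2.399\ldots&&\text{(half scan)},\\ &\tau_\star(\sinh\tau_\star-\tau_\star)=4(1+\cosh\tau_\star),&&\tau_\star=4.529\ldots&&\text{(full scan)}.\end{aligned} \tag{3}$$

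### B. Mismatched proximal gradient algorithm

Let $g\in\Gamma_0(\mathcal X)$ be a proper, lower semicontinuous, convex penalty. Let $\kappa\geqslant0$, $\gamma>0$ and $\theta_n\in[\underline\theta,1]$ with $\underline\theta>0$. The iteration of [1] is

$$f_{n+1}=f_n+\theta_n\Big(\operatorname{prox}_{\gamma g}\big((1-\gamma\kappa)f_n-\gamma K(Hf_n-y)\big)-f_n\Big). \tag{4}$$

Unless stated otherwise, $K=R^*$. The fixed points form the set

$$\mathcal F=\{f\mid 0\in K(Hf-y)+\kappa f+\partial g(f)\}.$$

The operator $L=KH+\kappa\,\mathrm{Id}$ is $\eta$-cocoercive if $\langle Lf,f\rangle\geqslant\eta\|Lf\|^2$ for every $f$. In that case, if $\gamma<2\eta$ and $\mathcal F\neq\varnothing$, the sequence (4) converges weakly to a point of $\mathcal F$ [15, Theorem 26.14].

The amount of quadratic regularization needed is measured by

$$\kappa_{\min}=\sup_{\|f\|=1}\big(-\langle KHf,f\rangle\big). \tag{5}$$

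If $\kappa>\kappa_{\min}$, then $L$ is bounded and strongly monotone, hence cocoercive. If $\kappa<\kappa_{\min}$, some unit vector $f_0$ satisfies $\lambda=\langle Lf_0,f_0\rangle<0$. Take $y=0$ and let $g$ be the indicator function of $\mathbb Rf_0$. Then (4) reads $f_{n+1}=(1+\theta_n\gamma|\lambda|)f_n$, which diverges for every step size. Thus $\kappa_{\min}$ is the threshold for convergence with all convex penalties.

## III. Attenuation mismatch

### A. A weighted estimate

For $f\in\mathcal X$, define

$$u(x,\varphi)=\frac12\int\operatorname{sgn}(t)\,f(x-te_\varphi)\,dt. \tag{6}$$

Along each line, $u$ is the primitive of $f$ that runs from $-Rf/2$ to $Rf/2$. These partial integrals are controlled by the complete ones.

**Lemma III.1** *For every attenuation map $a$ and every $f\in\mathcal X$,*

$$\int_0^\pi\!\!\int_\Omega a(x)\,u(x,\varphi)^2\,dx\,d\varphi\leqslant\frac\tau4\,\|Rf\|^2. \tag{7}$$

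*Proof.* First let $f\in C_c^\infty(\Omega)$ and fix $x$. Expand the smooth periodic function

$$D(\psi)=\int_0^\infty f(x+re_\psi)\,dr=\sum_{k\in\mathbb Z}D_ke^{ik\psi}.$$

Then

$$u(x,\varphi)=\tfrac12\big(D(\varphi+\pi)-D(\varphi)\big)=-\sum_{k\text{ odd}}D_ke^{ik\varphi}. \tag{8}$$

Set $v(x,\varphi)=(\mathcal HRf)(\varphi,x\cdot e_\varphi^\perp)$. We write $\mathcal H$ as the limit of convolutions with $s/(\pi(s^2+\delta^2))$ and use polar coordinates centered at $x$:

$$v(x,\varphi)=-\lim_{\delta\downarrow0}\frac1\pi\int_0^\infty\!\!\int_{-\pi}^{\pi}\frac{r^2\sin\psi}{r^2\sin^2\psi+\delta^2}\,f(x+re_{\varphi+\psi})\,d\psi\,dr.$$

The kernel is odd in $\psi$, so the last factor can be replaced by its odd part in $\psi$. This odd part is $O(|\sin\psi|)$ and vanishes for large $r$. Dominated convergence gives

$$v(x,\varphi)=-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{D(\varphi+\psi)-D(\varphi-\psi)}{\sin\psi}\,d\psi=-2i\sum_{k\text{ odd}}\operatorname{sgn}(k)D_ke^{ik\varphi}, \tag{9}$$

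because $\int_{-\pi}^\pi\sin(k\psi)/\sin\psi\,d\psi$ equals $2\pi\operatorname{sgn}(k)$ for odd $k$ and $0$ for even $k$.

Both $u^2$ and $v^2$ are $\pi$-periodic in $\varphi$. By (8), (9) and Parseval's identity,

$$\int_0^\pi u(x,\varphi)^2\,d\varphi=\frac14\int_0^\pi v(x,\varphi)^2\,d\varphi .$$

Multiply by $a(x)$ and integrate over $x$. Since $v$ is constant along each line, the left-hand side of (7) equals

$$\frac14\int_0^\pi\!\!\int Ra\;(\mathcal HRf)^2\,ds\,d\varphi\leqslant\frac\tau4\|Rf\|^2.$$

Finally, $f\mapsto u$ is continuous from $\mathcal X$ to $L^2(\Omega\times[0,\pi])$. Density and Fatou's lemma extend (7) to $\mathcal X$. ∎

The relation between (8) and (9) is the one-sided Fourier series property used in [14]. What matters here is that $v$ is constant along lines, so that $a$ enters the estimate only through $Ra$.

### B. Regularity of the mismatched operator

**Proposition III.2** *Let $a$ have optical depth $\tau$, and write $\varepsilon=\varepsilon(\tau)$.*

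(i) *For every $f\in\mathcal X$,*

$$\|Hf-\omega(Ra)\,Rf\|\leqslant\varepsilon\|Rf\|. \tag{10}$$

*In particular, $\|Hf\|\leqslant(1+\varepsilon)\|Rf\|$.*

(ii) *If $\tau\leqslant\tau_\star$, then $\mu:=\omega(\tau)-\varepsilon\geqslant0$ and*

$$\langle KHf,f\rangle\geqslant\mu\|Rf\|^2\qquad\text{for every }f\in\mathcal X. \tag{11}$$

*Moreover, $KH$ is cocoercive with constant $\eta=1/\big((1+\varepsilon)\|R\|^2\big)$.*

*Proof.* (i) On almost every line, $u$ and $w_A\circ\alpha$ are absolutely continuous, with derivatives $f$ and $w_A'(\alpha)a$. Integration by parts yields

$$Hf-\omega(A)Rf=-\int w_A'(\alpha)\,a\,u\,dt.$$

The change of variable $d\alpha=a\,dt$ gives $\int w_A'(\alpha)^2a\,dt=J(A)\leqslant J(\tau)$. By the Cauchy–Schwarz inequality,

$$|Hf-\omega(A)Rf|^2\leqslant J(\tau)\int a\,u^2\,dt. \tag{12}$$

Integrating over all lines and applying Lemma III.1 proves (10).

(ii) We have $\varepsilon\leqslant\omega(\tau)\leqslant\omega(Ra)\leqslant1$. Since $\langle KHf,f\rangle=\langle Hf,Rf\rangle$, (11) follows from (10). The same chain of inequalities gives $|\omega(Ra)-\frac{1+\varepsilon}2|\leqslant\frac{1-\varepsilon}2$. Hence, by (10),

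$$\Big\|Hf-\frac{1+\varepsilon}2Rf\Big\|\leqslant\frac{1+\varepsilon}2\|Rf\|.$$

Squaring gives $\|Hf\|^2\leqslant(1+\varepsilon)\langle Hf,Rf\rangle$. It remains to use $\|KHf\|\leqslant\|R\|\,\|Hf\|$. ∎

### C. Convergence result

**Proposition III.3** *Assume that $\tau\leqslant\tau_\star$, $\kappa=0$, $g\in\Gamma_0(\mathcal X)$, $\mathcal F\neq\varnothing$ and*

$$0<\gamma<\frac{2}{(1+\varepsilon(\tau))\|R\|^2}. \tag{13}$$

(i) *The sequence (4) converges weakly to some $\widetilde f\in\mathcal F$.*

(ii) *If $\tau<\tau_\star$, then $\mathcal F=\{\widetilde f\}$. If in addition (1) holds with $\overline f\in\operatorname{dom}g$ and $b\in\mathcal Y$, then*

$$\frac\mu2\|R(\widetilde f-\overline f)\|^2+g(\widetilde f)\leqslant g(\overline f)+\frac{\|b\|^2}{2\mu}. \tag{14}$$

*Proof.* Part (i) follows from Proposition III.2(ii) and the result recalled in Section II-B.

For (ii), we have $\mu>0$. If $h$ is the difference of two fixed points, the monotonicity of $\partial g$ gives $\langle KHh,h\rangle\leqslant0$. Then $Rh=0$ by (11), so $h=0$. Now set $h=\widetilde f-\overline f$. Since $-K(Hh-b)\in\partial g(\widetilde f)$,

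$$g(\overline f)-g(\widetilde f)\geqslant\langle Hh-b,Rh\rangle\geqslant\mu\|Rh\|^2-\|b\|\,\|Rh\|.$$

Young's inequality gives (14). ∎

**Remark III.4** Since $\varepsilon(\tau_\star)<1$, the step $\gamma=1/\|R\|^2$ satisfies (13) for every map with $\tau\leqslant\tau_\star$. No eigenvalue of $KH$ has to be computed.

Bound (14) has no additive term due to the mismatch. If $g=\lambda g_0$ with $g_0\geqslant0$, then $\|R(\widetilde f-\overline f)\|=O(\sqrt\lambda+\|b\|)$. This tends to zero with $\lambda$ and the noise, although $K-H^*$ stays fixed.

### D. Instability at large optical depth

A bound on the depth cannot be avoided, even if the data are weighted or filtered before backprojection. We denote the constant sinogram by $\mathbf 1$.

**Proposition III.5** *Let $\tau\geqslant6.6$ and consider, for either scan, the map*

$$a(x)=\frac{\tau}{\pi\sqrt{1-|x|^2}}, \tag{15}$$

*which has optical depth $\tau$. Let $K=R^*M$, where $M$ is any bounded, self-adjoint, positive semidefinite operator on $\mathcal Y$ with $M\mathbf 1\neq0$. Then $\langle KHf,f\rangle<0$ for some radial $f\in C_c^\infty(\Omega)$.*

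*The same conclusion holds for some radial attenuation map in $C_c^\infty(\Omega)$, depending on $M$, of optical depth at most $\tau$.*

*Proof.* **Step 1: eigenfunctions.** Set $\beta=\tau/(2\pi)$. On the line $(\varphi,s)$, write $t=\sqrt{1-s^2}\,\sin\psi$ with $|\psi|<\pi/2$. Then $a\,dt=2\beta\,d\psi$, so $A=\tau$ and $\alpha=\tau/2+2\beta\psi$.

For $\operatorname{Re}z>-1/2$, let $f_z(x)=(1-|x|^2)^{z-1/2}$, which is integrable. Then $f_z\,dt=(1-s^2)^z\cos^{2z}\psi\,d\psi$. Since this is even in $\psi$, both scans give

$$Rf_z=I_z(0)(1-s^2)^z,\qquad Hf_z=e^{-\tau/2}I_z(\beta)(1-s^2)^z.$$

Here, by Cauchy's beta integral [16, §5.12],

$$I_z(\beta)=\int_{-\pi/2}^{\pi/2}\cos^{2z}\psi\,\cosh(2\beta\psi)\,d\psi=\frac{\pi\,4^{-z}\,\Gamma(2z+1)}{\Gamma(z+1+i\beta)\,\Gamma(z+1-i\beta)}.$$

The product formula for $\Gamma$ now yields

$$Hf_z=e^{-\tau/2}S(z)\,Rf_z,\qquad S(z)=\prod_{j=0}^\infty\Big(1+\frac{\beta^2}{(z+1+j)^2}\Big). \tag{16}$$

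The function $S$ is holomorphic and has no zero in the half-plane $\operatorname{Re}z>-1$.

**Step 2: $\operatorname{Re}S$ takes negative values.** Let $z=-\frac12+i\sigma$ with $\sigma\geqslant0$, and $\zeta_j=j+\frac12+i\sigma$. An argument of $S(z)$ is $-\sum_j\delta_j$, where

$$\delta_j=\arg(\zeta_j^2)-\arg(\zeta_j^2+\beta^2).$$

Each $\delta_j$ is nonnegative and nondecreasing in $\beta^2$. The sum is continuous in $\sigma$ and vanishes at $\sigma=0$.

The assumption $\tau\geqslant6.6$ gives $\beta^2>1.1$. For $\sigma=0.7$ and $\beta^2=1.1$, we find:

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\zeta_j^2$ | $-0.24+0.7i$ | $1.76+2.1i$ | $5.76+3.5i$ | $11.76+4.9i$ | $19.76+6.3i$ |
| $\delta_j$ exceeds | 69.7° | 13.7° | 4.2° | 1.7° | 0.8° |

These bounds add up to 90.1°. Hence $\sum_j\delta_j$ lies strictly between 90° and 180° for some $\sigma$. By continuity, $\operatorname{Re}S<0$ on a nonempty open subset $U$ of the half-plane $\operatorname{Re}z>-1/2$.

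**Step 3: a negative direction.** On this half-plane, $z\mapsto M(1-s^2)^z$ is holomorphic with values in the complexification of $\mathcal Y$. It is nonzero at $z=0$, hence at some $z\in U$. Since $I_z(0)\neq0$, (16) gives

$$\operatorname{Re}\langle MHf_z,Rf_z\rangle=e^{-\tau/2}\operatorname{Re}S(z)\,\|M^{1/2}Rf_z\|^2<0.$$

So the real or the imaginary part of $f_z$, denoted by $f$, satisfies $\langle MHf,Rf\rangle<0$.

**Step 4: smoothing.** Contract $f$ by the factor $1-2/k$ and convolve it with a nonnegative radial mollifier of radius $1/k$. This produces radial functions $f^{(k)}\in C_c^\infty(\Omega)$ with $f^{(k)}\to f$ in $L^1$. Moreover $Rf^{(k)}\to Rf$ in $\mathcal Y$, since $R$ turns these operations into a contraction and a mollification in $s$.

By Proposition III.2(i), $(Hf^{(k)})$ is a Cauchy sequence in $\mathcal Y$. It converges to $Hf$ in $L^1$ because $0\leqslant w_A\leqslant1$. Therefore $\langle MHf^{(k)},Rf^{(k)}\rangle<0$ for large $k$, which is the first claim.

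Now fix such a smooth function, again denoted by $f$, and apply the same smoothing to $a$. The resulting maps $a^{(k)}$ have depth at most $\tau$ and converge to $a$ in $L^1$. Their projectors satisfy

$$|H^{(k)}f-Hf|\leqslant2\|f\|_\infty\min\{1,R|a^{(k)}-a|\}.$$

The right-hand side tends to zero in $\mathcal Y$, so the strict inequality persists for large $k$. ∎

**Remark III.6** By Section II-B, iteration (4) with $\kappa=0$ then diverges for some convex penalty, whatever the step size. If the backprojector is replaced by the exact inverse $R^{-1}$, no penalty is needed to see the instability for the map (15). Indeed, for $z\in U$, the integrable function $f_z$ is an eigenfunction of $\mathrm{Id}-\gamma R^{-1}H$ whose eigenvalue has modulus greater than one for every $\gamma>0$.

## IV. Application to sampled data

### A. Problem statement

We now keep only the views $\varphi_j=j\pi/P$, $0\leqslant j<P$. In a full scan, each is averaged with its opposite. Data are measured in the norm

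$$\|p\|_P^2=\frac\pi P\sum_j\int p(\varphi_j,s)^2\,ds.$$

Let $\Pi$ be the orthogonal projection that averages over detector bins of width $\Delta$ tiling $[-1,1]$, with $\Pi=\mathrm{Id}$ when $\Delta=0$. Images belong to a closed subspace $\mathcal X_0$ of $\mathcal X$, for instance a space of pixel images.

The projector is the restriction of $\Pi H$ to $\mathcal X_0$, and the backprojector is the adjoint of the restriction of $\Pi R$. For pixel images and $\Delta>0$, these are matrices, as in [1]. The threshold (5) becomes

$$\kappa_{\min}=\sup_{f\in\mathcal X_0,\ \|f\|=1}\big(-\langle\Pi Hf,\Pi Rf\rangle_P\big).$$

### B. Results

**Proposition IV.1** *The following hold for either scan.*

(i) *If $a$ is bounded and $\tau<\tau_\star$, then, for an absolute constant $c$ and every $\mathcal X_0$,*

$$\kappa_{\min}\leqslant\frac c\mu\,(1+\|a\|_\infty)\Big(\frac1P+\Delta\Big). \tag{17}$$

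(ii) *Let $\mathcal X_0=\mathcal X$ and $\Delta=0$. If $a$ is not almost everywhere zero, there is $c_a>0$ such that $\kappa_{\min}\geqslant c_a/P$ for every $P$.*

(iii) *Let $\mathcal X_0=\mathcal X$ and $\Delta=0$. For the maps of Proposition III.5 with $M=\mathrm{Id}$, $\kappa_{\min}$ is bounded below by a positive constant independent of $P$.*

*Proof.* (i) Below, $c$ denotes absolute constants that may change from line to line. Let $[\varphi]$ be the largest view not exceeding $\varphi$. For each $\xi\in\mathbb R^2$, the function $\varphi\mapsto\xi\cdot e_\varphi$ has at most two monotone pieces on $[0,\pi]$. Thus every $G$ of bounded variation on $\mathbb R$ satisfies

$$\int_0^\pi\big|G(\xi\cdot e_{[\varphi]})-G(\xi\cdot e_\varphi)\big|\,d\varphi\leqslant\frac{2\pi}P\operatorname{Var}G. \tag{18}$$

Fix an even $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-2,2]$. Let $\widehat f$ be the unitary Fourier transform of $f$. For functions of one variable, we use $\widehat\chi(\sigma)=\int\chi(t)e^{-i\sigma t}dt$. Write $m=Rf$. We prove three estimates.

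*Sampling of $u$.* For $x\in\Omega$, the kernel in (6) can be replaced by $k=\frac12\chi\operatorname{sgn}$. The resulting operator is the Fourier multiplier $\widehat k(\xi\cdot e_\varphi)$. The function $\widehat k$ is bounded. It also has bounded variation, because the second derivative of $tk(t)=\frac12|t|\chi(t)$ is a finite measure, so that $|\widehat k'(\sigma)|\leqslant c/(1+\sigma^2)$. Plancherel's identity and (18) give

$$\int_0^\pi\!\!\int_\Omega|u(x,[\varphi])-u(x,\varphi)|^2\,dx\,d\varphi\leqslant\frac cP\|f\|^2. \tag{19}$$

*Sampling of $m$.* If $f$ is compactly supported in the strip $|x\cdot e_\varphi|\leqslant1$, then

$$\int m(\varphi,s)^2\,ds=\iint\chi(t)f(x)f(x-te_\varphi)\,dx\,dt=\int\widehat\chi(\xi\cdot e_\varphi)|\widehat f(\xi)|^2\,d\xi. \tag{20}$$

Applying (18) to $\widehat\chi$, we obtain

$$\|m\|^2\leqslant\|m\|_P^2+\frac cP\|f\|^2. \tag{21}$$

*Binning.* On a bin $I$, the squared norm of $m-\Pi m$ is $\frac1{2\Delta}\iint_{I\times I}|m(s)-m(s')|^2\,ds\,ds'$. Sum over the bins and apply (20) to $f(\cdot+\sigma e_\varphi^\perp)-f$. For each view, this gives

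$$\int|m-\Pi m|^2ds\leqslant\sup_{|\sigma|\leqslant\Delta}\int|m(s+\sigma)-m(s)|^2ds\leqslant\int\min\{4,2\Delta|\xi|\}\,|\widehat\chi(\xi\cdot e_\varphi)|\,|\widehat f|^2\,d\xi.$$

By (18) and the decay of $\widehat\chi$, we have $\frac\pi P\sum_j|\widehat\chi(\xi\cdot e_{\varphi_j})|\leqslant c/|\xi|+c/P$. Therefore

$$\|m-\Pi m\|_P^2\leqslant c\,(\Delta+1/P)\|f\|^2. \tag{22}$$

Now integrate (12) over the sampled lines. The triangle inequality, (7), (19) and (21), together with (22), show that

$$\|Hf-\omega(Ra)m\|_P\leqslant\varepsilon\|m\|_P+d,\qquad\|m-\Pi m\|_P\leqslant d,$$

where $d^2=c(1+\|a\|_\infty)(1/P+\Delta)\|f\|^2$. In particular, $\|Hf\|_P\leqslant2\|m\|_P+d$. It follows that

$$\begin{aligned}\langle\Pi Hf,\Pi m\rangle_P&=\langle Hf,m\rangle_P-\langle Hf,m-\Pi m\rangle_P\\&\geqslant\mu\|m\|_P^2-3d\|m\|_P-d^2\geqslant-\Big(1+\frac9{4\mu}\Big)d^2.\end{aligned}$$

Since $\mu\leqslant1$, this proves (17).

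(ii) Consider the view $\varphi_0=0$, whose lines are horizontal. On the chord $x_2=s$, let $W=w_A\circ\alpha$. Let $\|\cdot\|_s$ be the $L^2$ norm on this chord, and let $\rho(s)$ be the cosine of the angle between $1$ and $W$. When $A>0$, the function $W$ is continuous, positive and nonconstant, so $\rho(s)<1$. This occurs for a set of $s$ of positive measure.

Define $F=1/\|1\|_s-W/\|W\|_s$ on each chord. Then $F\in\mathcal X$ and

$$q:=-\int RF(0,s)\,HF(0,s)\,ds=\int\|1\|_s\|W\|_s\,(1-\rho(s))^2\,ds>0.$$

Let $F_\nu(x)=F(x)\cos(\nu x_2)$ and let $\nu\to\infty$. Then $\|F_\nu\|^2\to\|F\|^2/2$, and the contribution of the view $\varphi_0$ to $\langle HF_\nu,RF_\nu\rangle_P$ tends to $-\pi q/(2P)$.

In every other view, $\sin\varphi_j\neq0$. There, $RF_\nu\to0$ in $L^2(ds)$ by the Riemann–Lebesgue lemma and dominated convergence, while $|HF_\nu|\leqslant R|F|$. These views contribute nothing in the limit. Hence $\kappa_{\min}\geqslant\pi q/(P\|F\|^2)$, and $q$ and $F$ do not depend on $P$.

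(iii) The attenuation and the function $f$ of Proposition III.5 are radial, so $Hf$ and $Rf$ do not depend on $\varphi$. Thus $\langle Hf,Rf\rangle_P=\langle Hf,Rf\rangle<0$ for every $P$. ∎

**Remark IV.2** For each $P$, the lower bounds in (ii) and (iii) persist, with halved constants, for sufficiently fine pixels and bins. This is because the form $\langle\Pi Hf,\Pi Rf\rangle_P$ is continuous in $f$, uniformly in $\Delta$, and converges as $\Delta\to0$.

For bounded maps below $\tau_\star$, the need for a quadratic term is therefore an effect of sampling, and it vanishes as the sampling is refined. For the maps of Proposition III.5, adding views does not remove it.

## V. Conclusion

For the two-dimensional parallel-beam model with a continuum of views, we have shown that there is a finite, positive critical optical depth. Below it, PGA with the ordinary backprojector needs no quadratic term, whatever the attenuation map and the convex penalty, provided that a fixed point exists. Above it, this fails for some map and some penalty. The critical depth lies between 4.52 and 6.6 for a full scan, and between 2.39 and 6.6 for a half scan. For nonzero bounded maps below the lower of these bounds, and at unlimited resolution, $P$ views call for a quadratic weight of exact order $1/P$.

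We have not determined the exact critical depths, nor whether the iteration with $K=R^*$ can diverge when $g=0$. Collimator blur and scatter are outside our model and would be natural to include next.

## References

[1] M. Savanier, E. Chouzenoux, J.-C. Pesquet, C. Riddell, and Y. Trousset, "Proximal gradient algorithm in the presence of adjoint mismatch," in *Proceedings of the 28th European Signal Processing Conference (EUSIPCO 2020)*.

[2] E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier, and Y. Trousset, "Convergence of proximal gradient algorithm in the presence of adjoint mismatch," *Inverse Problems*, vol. 37, no. 6, 2021.

[3] G. L. Zeng and G. T. Gullberg, "Unmatched projector/backprojector pairs in an iterative reconstruction algorithm," *IEEE Transactions on Medical Imaging*, vol. 19, no. 5, pp. 548–555, 2000.

[4] C. Riddell, B. Bendriem, M. H. Bourguignon, and J. P. Kernevez, "The approximate inverse and conjugate gradient: non-symmetrical algorithms for fast attenuation correction in SPECT," *Physics in Medicine and Biology*, vol. 40, no. 2, pp. 269–281, 1995.

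[5] T. Elfving and P. C. Hansen, "Unmatched projector/backprojector pairs: Perturbation and convergence analysis," *SIAM Journal on Scientific Computing*, vol. 40, no. 1, pp. A573–A591, 2018.

[6] Y. Dong, P. C. Hansen, M. E. Hochstenbach, and N. A. B. Riis, "Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector," *SIAM Journal on Scientific Computing*, vol. 41, no. 3, pp. A1822–A1839, 2019.

[7] E. Chouzenoux, J.-C. Pesquet, and F. Roldán, "Solution of mismatched monotone+Lipschitz inclusion problems," arXiv:2310.06402, 2023.

[8] J.-C. Pesquet and F. Roldán, "Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems," arXiv:2608.22687, 2026.

[9] L. A. Kunyansky, "Generalized and attenuated Radon transforms: restorative approach to the numerical inversion," *Inverse Problems*, vol. 8, pp. 809–819, 1992.

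[10] J.-P. Guillement and R. G. Novikov, "Inversion of weighted Radon transforms via finite Fourier series weight approximations," *Inverse Problems in Science and Engineering*, vol. 22, no. 5, pp. 787–802, 2014.

[11] F. O. Goncharov, "An iterative inversion of weighted Radon transforms along hyperplanes," arXiv:1611.10209, 2016.

[12] D. V. Finch, "Uniqueness for the attenuated x-ray transform in the physical range," *Inverse Problems*, vol. 2, pp. 197–203, 1986.

[13] R. G. Novikov, "An inversion formula for the attenuated X-ray transformation," *Arkiv för Matematik*, vol. 40, pp. 145–167, 2002.

[14] F. Natterer, "Inversion of the attenuated Radon transform," *Inverse Problems*, vol. 17, pp. 113–119, 2001.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[16] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
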